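\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Rb}{\overline{R}}
\newcommand{\Zb}{\overline{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Reliable Matrix Completion \\ with Arbitrarily Many Fake Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider completing a rank-$r$, $\mu$-incoherent matrix of ratings of $m$ items by $n$ users, where each rating is revealed with probability $p$. An adversary mixes in $t$ fake users and chooses both what they rate and how. Full recovery is known to be impossible once $t$ exceeds about $np/(\mu r)$. We determine, up to logarithmic factors, what can be recovered for every larger $t$, including $t\gg n$. At a nearly-optimal sampling rate, a polynomial-time algorithm withholds $\widetilde O(\mu rt/(np))$ items and predicts all other ratings of every honest user to any desired accuracy. Any algorithm with this guarantee must withhold $\Omega(\min\{m,\mu rt/(np)\})$ items. The lower bound needs only two false ratings per fake user, so submitting more of them gains the adversary almost nothing.

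The algorithm fills in missing ratings with its current guess and robustly improves that guess, a scheme that Cheng and Lin used to learn Bayesian networks. The improvement step is a new subspace iteration that alternately prunes users and items.
\end{abstract}

\section{Introduction}

Low-rank matrix completion~\cite{CR09,CT10} is the standard theoretical model of collaborative filtering. Rows are items, columns are users, and a few observed ratings are used to predict the rest. A deployed system cannot trust all of its columns, because anyone can open accounts and submit ratings designed to skew the predictions~\cite{LR04,VRY10}. We use the model of Chen, Xu, Caramanis and Sanghavi~\cite{CXCS16}, with a common sampling rate and with bounded noise allowed.

\begin{definition}[$t$-Manipulated Sample]\label{def:model}
Fix $M\in[-1,1]^{m\times n}$, a rate $0<p\le1$ and a tolerance $0<\eps<1$. An adversary who knows $M$ and the algorithm fixes $n$ \emph{honest} columns, which agree with $M$ to within $\eps$ in every entry. It also creates $t$ \emph{fake} columns, choosing their revealed positions and real values freely, and arranges the $N=n+t$ columns in any order. Then each honest entry is revealed independently with probability $p$. The algorithm receives the revealed entries and is not told which columns are honest.
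\end{definition}

Suppose $M$ has rank $r$ and is $\mu$-incoherent (see Section~\ref{sec:prelim}). Without noise, a convex program recovers $M$ when $p\gtrsim\mu r\log^2(m+n)/\min(m,n)$ and $t\lesssim np/((\mu r)^{3/2}\log^3(m+n))$~\cite{CXCS16}. The same paper shows that every algorithm can fail when $t\ge2np/(\mu r)$.

This breakdown point is very low. An item receives about $np$ honest ratings, so at the smallest sampling rates a polylogarithmic number of fake users is enough to reach it. However, recovery already counts as failed when one item is wrong, and a system could simply withhold that item. The analysis of~\cite{CXCS16} leaves open how the damage grows past this point.

Counting ratings suggests that it grows quickly. A fake user can submit $mp$ ratings without standing out, and $np/(\mu r)$ false ratings can spoil an item. By this count, $n/(\mu r)$ fake users threaten the whole catalog. This leads to the question we study:

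\begin{quote}\em
With $t$ fake users, how many items must be withheld so that every remaining prediction is correct for every honest user? Can an efficient algorithm attain this number?
\end{quote}

\subsection{Our Results and Contributions}

The answer is smaller than the count above by a factor of about $mp$. Throughout, $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(mN/\eps)$.

\begin{theorem}[informal statement]\label{thm:informal}
Let $M$ be $\mu$-incoherent of rank $r$, let $p=\widetilde\Omega(\mu r/\min(m,n))$, and let $t$ be arbitrary. Given a $t$-manipulated sample, a polynomial-time algorithm does the following with high probability. It withholds $\widetilde O(\mu rt/(np))$ items, and on the other items its predictions for each honest user have $\ell_2$ error $\widetilde O(\eps\sqrt{\mu rm})$.
\end{theorem}

The error per item is thus $\widetilde O(\eps\sqrt{\mu r})$. Without noise, $\eps$ is a free accuracy parameter that enters the sampling rate only through logarithms, and integer matrices are recovered exactly on the retained items by rounding. Nothing depends on the condition number of $M$. The formal statement, Theorem~\ref{thm:main}, also covers matrices whose rows are not incoherent, at the cost of $\widetilde O(r/p)$ more withheld items.

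\begin{theorem}[informal statement]\label{thm:informal-lb}
Once $t$ exceeds a constant multiple of $np/(\mu r)$, any algorithm whose predictions are correct for all honest users must withhold $\Omega(\min\{m,\mu rt/(np)\})$ items, whatever its running time.
\end{theorem}

The formal version is Theorem~\ref{thm:lower}. For an example, take $m=n$, $\mu r=O(1)$ and $p=n^{-1/2}$. Full recovery breaks down at about $\sqrt n$ fake users. With $n$ fake users, only $\widetilde\Theta(\sqrt n)$ of the $n$ items are lost, and most items survive until $t$ is nearly $n^{3/2}$.

\paragraph{Our Contributions.}
We carry an idea of Cheng and Lin~\cite{CL21} over to matrix completion. They fill the unobserved coordinates of each sample with the current parameter estimate. The resulting residuals are sparse, and their stability parameters shrink with the current error, so each round of robust mean estimation reduces that error by a constant factor.

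Here the fake users may be a majority, and each honest user needs an individual answer, so robust mean estimation does not apply. We replace it with a procedure that alternately deletes columns and rows of high ridge leverage. It never deletes an honest user, and the rows it deletes can be charged to the fake users at the nearly-optimal rate. It does not attempt to identify all fake users.

Our two bounds differ by a factor of $\log^{11}(mN/\eps)$, which we have not optimized. The same factor appears in the sampling rate. As in~\cite{CXCS16}, the fake columns are independent of the honest sampling pattern. Section~\ref{sec:lower} shows that Theorem~\ref{thm:informal} is false without this assumption.

\subsection{Related Work}

\paragraph{Matrix Completion.}
Without corruption, the necessary and sufficient sampling rate is $\mu r/\min(m,n)$ up to logarithmic factors~\cite{CT10,Che15}; see~\cite{CLY26,Har26} for recent refinements. Iterative algorithms often use fresh samples in each round~\cite{HW14,KLLST23}, and so do we. Kelner et al.~\cite{KLLST23} complete $99\%$ of the rows and columns of an arbitrary uncorrupted low-rank matrix. Our step of discarding rows and columns with large observed residuals follows theirs.

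\paragraph{Corrupted Columns.}
The closest work is~\cite{CXCS16}, which extends the fully observed setting of~\cite{XCS12}. Klopp, Lounici and Tsybakov~\cite{KLT17} treat noisy data, with a mean squared error bound that grows with the fraction of corrupted observations. Adversarial majorities were studied in~\cite{SVC16,CSV17}, where the goals are to find good items or a list of approximate estimates. We know of no earlier characterization of the loss beyond the breakdown point. Allowing a learner to abstain but not to err goes back to~\cite{RS88}; see~\cite{BBHS22} for poisoned data and~\cite{HKKMS23} for matrix completion under non-uniform sampling.

\paragraph{Robust Estimation by Imputation.}
The scheme of~\cite{CL21} builds on~\cite{CDKS18}. Hu and Reingold~\cite{HR21} use a similar iteration to estimate a mean from incomplete data, assuming that each coordinate has more honest observations than there are outliers. That assumption fails badly in our regime.

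\paragraph{Leverage Scores.}
Ridge leverage scores are studied in~\cite{AM15,CMM17}. Cohen et al.~\cite{CLMMPS15} showed that changing a few rows can make all leverage scores small, and the determinant potential in our Lemma~\ref{lem:prune} is familiar from online row sampling~\cite{CMP16}. Our halving schedule is reminiscent of the dimension halving in~\cite{LRV16}. Our update is a soft version of the tangent space projection in~\cite{CR09}.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects notation and tools, and Section~\ref{sec:overview} explains the approach. Section~\ref{sec:stability} contains the probabilistic part of the analysis. Section~\ref{sec:main} gives the algorithm and proves the upper bound. Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $I$ for the identity. Let $H$ and $B$ be the sets of honest and fake columns. Let $Y$ be the $m\times N$ matrix of all ratings, with unrevealed fake entries set to zero. We condition on the adversary's choices, so $Y$ is fixed.

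The algorithm keeps a set $R$ of rows and a set $J$ of columns, and both only shrink. The withheld rows are $\Rb=[m]\setminus R$. Matrices in the algorithm are always restricted to the current sets. We write $M_R$ for the rows of $M$ in $R$, and $Z_H,Z_B$ for the surviving honest and fake columns of a matrix $Z$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Leverage Scores and Pruning}

The \emph{row leverage scores} $\ell_1,\dots,\ell_m$ of $M$ are the diagonal entries of the orthogonal projector onto its column space. They sum to $r$. The \emph{column leverage scores} are the diagonal entries of the projector $\Pi$ onto its row space. We call $M$ \emph{$\mu$-incoherent} if the former are at most $\mu r/m$ and the latter are at most $\mu r/n$.

The algorithm is given a bound $\kappa\in[1/n,1]$ on the column leverage scores. Thus
\begin{equation}\label{eq:Pi}
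M_R\Pi=M_R\qquad\text{and}\qquad\norm{\Pi e_j}^2\le\kappa\quad\text{for all }j\in H.
\end{equation}
For $S\subseteq[m]$, define
\[
\Lambda(S)=\sum_{i\in S}\ell_i,\qquad\beta(S)=t\kappa+\Lambda(S).
\]
We will charge deleted rows to the budget $\beta$.

\begin{lemma}\label{lem:lev}
Let $P$ be the projector onto the column space of $M_R$. Then $\sum_{i\in D}P_{ii}\le\Lambda(\Rb\cup D)$ for all $D\subseteq R$.
\end{lemma}

For a matrix $A$ and $\tau>0$, the \emph{ridge filter} is $\Phi(A)=AA^\top(AA^\top+\tau^2I)^{-1}$. The \emph{score} of row $i$ is $\Phi(A)_{ii}$, and the score of column $j$ is $\Phi(A^\top)_{jj}$. To \emph{prune} the rows of $A$ at threshold $\vartheta$, we delete a row of score greater than $\vartheta$, recompute the scores, and repeat until no such row remains. Columns are pruned in the same way.

\begin{lemma}\label{lem:ridge}
We have $0\preceq\Phi(A)\preceq I$, $\norm{(I-\Phi(A))A}\le\tau/2$, and
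\[
\Phi(A)_{ii}=\min_y\ \bigl(\norm y^2+\tau^{-2}\norm{(e_i-y)^\top A}^2\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:prune}
If pruning $A$ at threshold $\vartheta$ deletes the set $D$ of rows, then
\[
\vartheta|D|\le\bigl(1+\ln(1+\norm A^2/\tau^2)\bigr)\sum_{i\in D}\Phi(A)_{ii},
\]
where the scores on the right are those before any deletion.
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:ridge}. We will often use the fact that $\norm{Fe_i}^2\le F_{ii}$ whenever $0\preceq F\preceq I$.

\subsection{Parameters and Batches}\label{sec:param}

Let $c>0$ be a small absolute constant, chosen last. The constants $C$ do not depend on $c$. Set
\[
L=\lceil20\ln(2mN/\eps)\rceil,\qquad q=\frac p{3L^2},\qquad\eta=\frac{c^2}{L^{3/2}},\qquad\delta_0=\sqrt{mn}.
\]
Let $\rho$ be the largest integer power of two that is at most $c\eta^2q/L$, so $\rho=\Theta(p/L^6)$. Our assumption on $p$ will ensure that
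\begin{equation}\label{eq:rho}
\rho\ge\max\{\kappa,1/m\}.
\end{equation}
The algorithm runs in phases. Each phase has an error scale $\delta$ with $\eps\delta_0/\eta\le\delta\le\delta_0$, and uses
\[
\tau=c\delta/L,\qquad\sigma=3L\tau=3c\delta,\qquad\theta=\delta\sqrt{\kappa\rho}/\eta.
\]
These definitions, together with \eqref{eq:rho} and $\kappa\ge1/n$, give
\begin{gather}
L\rho/q\le c\eta^2,\qquad L\theta/q\le c\eta\delta\sqrt{\kappa/\rho},\qquad\theta^2/(q\delta^2)\le c\kappa/L,\label{eq:par}\\
\eps\sqrt{mn}\le\eta\delta,\qquad\eps\sqrt m\le\eta\delta\sqrt\kappa,\qquad\eps\sqrt n\le\eta\delta\sqrt\rho.\label{eq:noise}
\end{gather}

We split the sample into $3L^2$ \emph{batches}. Let $p'=1-(1-q)^{3L^2}\le p$. Independently for each revealed entry, with probability $p'/p$ we draw a vector of $3L^2$ Bernoulli$(q)$ indicators conditioned on being nonzero. In all other cases the entry gets the zero vector. The indicators specify which batches contain the entry.

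For an honest entry, the indicators are exactly i.i.d.\ Bernoulli$(q)$. For a fake entry they are dependent, but exchangeable. The vectors of different entries are independent.

\subsection{Concentration}

\begin{lemma}[Matrix Bernstein~\cite{Tro12}]\label{lem:bern}
Let $S_k$ be independent mean-zero $d_1\times d_2$ matrices with $\norm{S_k}\le b$. Suppose $\norm{\sum_k\E S_kS_k^\top}\le v$ and $\norm{\sum_k\E S_k^\top S_k}\le v$. Then $\norm{\sum_kS_k}\le C(\sqrt{vL}+bL)$ with probability at least $1-(d_1+d_2)e^{-L}$.
\end{lemma}

For vectors we may take $v=\sum_k\E\norm{S_k}^2$. For a sum $S$ of independent variables in $[0,c\kappa/L]$, the lemma and the AM--GM inequality show that, if $c$ is small, then with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:scalar}
S\le2\,\E S+\kappa\qquad\text{and}\qquad\E S\le2S+\kappa.
\end{equation}

\section{Overview of Our Approach}\label{sec:overview}

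We keep a guess $X$ for all surviving entries, honest or not, and halve its error on the honest columns in each phase. The following invariant measures progress.

\begin{definition}[Good State]\label{def:good}
Let $\Delta=M_R-X_H$. The state $(R,J,X)$ is \emph{$\delta$-good} if $H\subseteq J$ and:
\begin{itemize}
\item[(i)] $\norm{\Delta e_j}\le\delta\sqrt\kappa$ for all $j\in H$.
\item[(ii)] There are $u_i\ge0$ such that $\norm{e_i^\top\Delta}\le\delta(\sqrt\rho+u_i)$ for all $i\in R$, and $\sum_{i\in D}u_i^2\le\beta(\Rb\cup D)$ for all $D\subseteq R$.
\item[(iii)] $\norm X\le4(\delta_0-\delta)\sqrt{mN}$.
\end{itemize}
\end{definition}

Every honest column is accurate, while rows may carry an excess error $u_i$ that is paid for by the budget. Deleting rows or fake columns preserves goodness, with the same $u_i$.

Following~\cite{CL21}, we use $X$ in place of every entry that a batch does not contain.

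\begin{definition}[Imputed Matrix]\label{def:Z}
Let $W_{ij}$ be $Y_{ij}-X_{ij}$ clipped to $[-\theta,\theta]$. For a batch with indicators $\xi_{ij}$, the \emph{imputed matrix} is given by $Z_{ij}=X_{ij}+\xi_{ij}W_{ij}/q$.
\end{definition}

Two things are needed to turn $Z$ into a better guess.

\paragraph{Stability of the Imputed Matrices.}
We need $Z_H=M_R+E$ with $\norm E\ll\delta$. We also need different batches to yield nearly the same matrix on the fake columns, although we know nothing about that matrix. Both hold after the following step.

\begin{definition}[Trimming]\label{def:trim}
Given a batch, let $w_{ij}=\xi_{ij}W_{ij}^2/(q\delta^2)$ and $w_j=\sum_{i\in R}w_{ij}$. Simultaneously delete every column with $w_j>9\kappa$ and every row with $\sum_{j:\,w_j\le39\kappa}w_{ij}>18\rho$.
\end{definition}

\begin{lemma}[Stability]\label{lem:stable}
There is an absolute constant $C_1$, independent of $c$, for which the following holds with $\zeta=C_1\eta\delta$. Condition on the batches used before a phase, and suppose the state is $\delta$-good. Trim with the next batch. Before each of at most $3L$ further batches, allow $R$ and $J$ to shrink, and choose $\lambda\in[\rho,1]$ and matrices $0\preceq F,G\preceq I$, indexed by $R$ and $J$ respectively, with
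\[
F_{ii}\le\lambda,\qquad G_{jj}\le2\kappa\lambda/\rho.
\]
These choices may depend on all preceding batches.

With probability at least $1-CL(m+N)^2e^{-L}$, trimming deletes no honest column and at most $43\beta(\Rb)/\rho$ rows, where $\Rb$ is taken after trimming. Moreover, for one matrix $\Zb$ that is fixed throughout the phase, each further imputed matrix $Z$ and its error $E=Z_H-M_R$ satisfy
\begin{itemize}
\item[(a)] $\norm{Z-\Zb}\le\zeta$ and $\norm E\le\zeta$,
\item[(b)] $\norm{FEe_j}\le\zeta\sqrt{\kappa\lambda/\rho}$ for all surviving honest $j$,
\item[(c)] $\norm{e_i^\top EG_{H,J}}\le\zeta\sqrt\lambda+\zeta u_i\sqrt{\lambda/\rho}$ for all $i\in R$.
\end{itemize}
\end{lemma}

The proof is in Section~\ref{sec:stability}.

\paragraph{Limiting the Influence of Fake Users.}
Adding columns can only lower the score of an existing column. So if honest columns have small scores among themselves, pruning is safe no matter how many fake columns there are. Pruning at threshold $O(\kappa)$ would leave the fake columns a total score of $O(t\kappa)$. They could then create only $O(t\kappa)$ large directions outside the column space of $M$, and these would raise the scores of about $t\kappa/\rho$ rows above $\rho$. This is the bound we want.

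The obstacle is that a column of $E$ is sparse and rescaled. Its squared length is about $1/q$ times that of the true error, so honest scores in $Z$ can only be bounded by about $\kappa/\rho$. Pruning at this threshold and then reducing the row scores to $\rho$ would cost $t\kappa/\rho^2$ rows.

We avoid the extra factor by lowering both thresholds gradually. Suppose a filter $F$ nearly preserves $\Zb$ and has diagonal at most $\lambda$. By (b), the honest columns of $FZ$ have scores $O(\kappa\lambda/\rho)$. Pruning gives a filter $G$ on the columns, in which fake users have total score $O(t\kappa\lambda/\rho)$. By (c), noise contributes much less than $\lambda$ to the row scores of $ZG$. We can therefore prune its rows at $\lambda/2$, at a cost of about
\[
\frac{t\kappa\lambda/\rho}{\lambda}=\frac{t\kappa}\rho
\]
rows. This cost does not depend on $\lambda$. After $\log_2(1/\rho)$ rounds both filters have small diagonals, and together they give a guess with half the error.

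\section{Stability of the Imputed Matrices}\label{sec:stability}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
After the conditioning, $X$ and $W$ are fixed, and the indicator vectors of different entries are still independent. By exchangeability, entry $(i,j)$ has the same probability $q_{ij}$ of lying in each remaining batch. For honest entries, $q_{ij}=q$. Define $\Zb_{ij}=X_{ij}+q_{ij}W_{ij}/q$, the common mean of the imputed matrices.

Let $\Xi=Y_H-M_R$ be the noise, and let $\Gamma=\Delta+\Xi$, so that $W_H$ is $\Gamma$ after clipping. Goodness and \eqref{eq:noise} give
\begin{equation}\label{eq:Gamma}
\norm{\Gamma e_j}\le2\delta\sqrt\kappa,\qquad\norm{e_i^\top\Gamma}\le\delta(2\sqrt\rho+u_i).
\end{equation}
The same bounds hold for $W_H$.

\paragraph{Trimming.}
Define the non-random sets
\[
J^\star=\{j\in J:\E w_j\le19\kappa\},\qquad R^\star=\Bigl\{i\in R:\sum_{j\in J^\star}\E w_{ij}\le37\rho\Bigr\}.
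\]
By \eqref{eq:par}, each $w_{ij}$ lies in $[0,c\kappa/L]$. We may therefore assume \eqref{eq:scalar} for every column sum $w_j$, and for the sums of every row over $H$ and over $J^\star$.

An honest column has $\E w_j\le4\kappa$ by \eqref{eq:Gamma}. It thus belongs to $J^\star$, has $w_j\le9\kappa$, and is kept. Every kept column has $\E w_j\le19\kappa$, so it belongs to $J^\star$. Every column of $J^\star$ has $w_j\le39\kappa$. Hence a kept row has $\sum_{j\in J^\star}w_{ij}\le18\rho$, and it belongs to $R^\star$ because $\kappa\le\rho$. So the trimmed rectangle lies inside $R^\star\times J^\star$.

By \eqref{eq:Gamma} and \eqref{eq:scalar}, we have $\sum_{j\in H}w_{ij}\le2(8\rho+2u_i^2)+\kappa\le17\rho+4u_i^2$. The fake columns with $w_j\le39\kappa$ contribute at most $39t\kappa$ to all rows together. The set $D$ of deleted rows therefore satisfies
\[
\rho|D|\le4\sum_{i\in D}u_i^2+39t\kappa\le43\beta(\Rb\cup D).
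\]

For the remaining claims, write
\[
E=(Z-\Zb)_H+S+\Xi,\qquad S=W_H-\Gamma.
\]
We bound the three terms separately. Since $|\Xi_{ij}|\le\eps$ and $\lambda\ge\rho$, the inequalities \eqref{eq:noise} show that $\Xi$ obeys the bounds required of $E$ in (a)--(c), with $\eta\delta$ in place of $\zeta$.

\paragraph{Sampling Error.}
On $R^\star\times J^\star$, the entries of $Z-\Zb$ are independent, have mean zero, and are bounded by $\theta/q$. Their variances are at most $\delta^2\E w_{ij}/q$, and these sum to at most $37\rho\delta^2/q$ in every row and column. By Lemma~\ref{lem:bern} and \eqref{eq:par},
\[
\norm{Z-\Zb}\le C\bigl(\delta\sqrt{L\rho/q}+L\theta/q\bigr)\le C\eta\delta
\]
on this rectangle, and hence on all of its subrectangles. This step does not need independence between batches.

Now condition also on all batches preceding $Z$. This fixes $R,J,F,G$ and $\lambda$, while the honest indicators of $Z$ remain i.i.d.\ Bernoulli$(q)$. For honest $j$,
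\[
F(Z-\Zb)e_j=\sum_{i\in R}\frac{\xi_{ij}-q}q\,W_{ij}\,Fe_i.
\]
Each term has norm at most $\theta\sqrt\lambda/q$, and the total variance is at most $4\delta^2\kappa\lambda/q$. By Lemma~\ref{lem:bern} and \eqref{eq:par}, the sum has norm at most
\[
C\bigl(\delta\sqrt{L\kappa\lambda/q}+L\theta\sqrt\lambda/q\bigr)\le C\eta\delta\sqrt{\kappa\lambda/\rho}.
\]
Similarly, the rows of $G$ have squared norm at most $2\kappa\lambda/\rho\le2\lambda$. For $i\in R^\star$, the vector $e_i^\top(Z-\Zb)_HG_{H,J}$ is therefore a sum of independent mean-zero terms of norm at most $\theta\sqrt{2\lambda}/q$, with total variance at most $74\delta^2\rho\lambda/q$. Its norm is at most $C\eta\delta\sqrt\lambda$.

\paragraph{Clipping Error.}
We have $|S_{ij}|\le|\Gamma_{ij}|$, and $S_{ij}\ne0$ implies $|W_{ij}|=\theta$. So on $R^\star\times H$, each row of $S$ has at most $37\rho\delta^2/\theta^2=37\eta^2/\kappa$ nonzero entries. Each column has at most $4\kappa\delta^2/\theta^2=4\eta^2/\rho$. For a unit vector $x$, Cauchy--Schwarz and \eqref{eq:Gamma} give
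\[
\norm{Sx}^2\le\frac{37\eta^2}\kappa\sum_{i,j}S_{ij}^2x_j^2\le148\eta^2\delta^2.
\]
Sparsity also bounds the $\ell_1$ norms of the columns and rows of $S$, so
\begin{align*}
\norm{FSe_j}&\le\sqrt\lambda\,\norm{Se_j}_1\le4\eta\delta\sqrt{\kappa\lambda/\rho},\\
\norm{e_i^\top SG_{H,J}}&\le\sqrt{2\kappa\lambda/\rho}\,\norm{e_i^\top S}_1\le C\eta\delta\sqrt{\lambda/\rho}\,(\sqrt\rho+u_i).
\end{align*}

Adding the three contributions proves (a)--(c). We applied Lemma~\ref{lem:bern} at most $CL(m+N)$ times, and a union bound gives the stated probability.
\end{proof}

\section{Matrix Completion with Arbitrarily Many Fake Users}\label{sec:main}

We now state the upper bound in full and prove it for Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose the column leverage scores of $M$ are at most $\kappa\in[1/n,1]$, and $p\ge C_0L^6\max\{\kappa,1/m\}$. For any $t\ge0$, given a $t$-manipulated sample, Algorithm~\ref{alg:main} uses $\poly(m,N,L)$ arithmetic operations. With probability at least $1-1/(mN)$, it keeps every honest column and its output satisfies
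\[
\max_{j\in H}\norm{(X_H-M_R)e_j}\le C_0L^{3/2}\eps\sqrt{mn\kappa},\qquad|\Rb|\le\frac{C_0L^{11}}p\bigl(t\kappa+\Lambda(\Rb)\bigr).
\]
\end{theorem}

Since $\Lambda(\Rb)\le r$, the algorithm withholds $\widetilde O((t\kappa+r)/p)$ rows with no assumption on the row leverage scores. Incoherence removes the second term and gives Theorem~\ref{thm:informal}.

\begin{corollary}\label{cor:main}
If $M$ is $\mu$-incoherent of rank $r\ge1$, $\kappa=\mu r/n$, and $p\ge2C_0L^{11}\mu r/\min(m,n)$, then the conclusion of Theorem~\ref{thm:main} holds with $|\Rb|\le2C_0L^{11}\mu rt/(np)$.
\end{corollary}

\begin{proof}
We have $\Lambda(\Rb)\le|\Rb|\mu r/m$, so $C_0L^{11}\Lambda(\Rb)/p\le|\Rb|/2$.
\end{proof}

\begin{algorithm}[ht]
\caption{Completion by Imputing and Pruning}\label{alg:main}
\SetKwInOut{Input}{Input}
\Input{A $t$-manipulated sample and the values $n,p,\kappa,\eps$.}
Split the sample into batches as in Section~\ref{sec:param}\;
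$R\gets[m]$, $J\gets[N]$, $X\gets0$, $\delta\gets\delta_0$\;
\While{$\delta\ge\eps\delta_0/\eta$}{
  Trim $R$ and $J$ with a new batch, and set $F\gets I$\;
  \For{$\lambda=1,\frac12,\frac14,\dots,\rho$}{
    \emph{Column step.} Form $Z$ from a new batch. Prune the columns of $FZ$ at threshold $2\kappa\lambda/\rho$, updating $J$. Set $G\gets\Phi(A^\top)$, where $A$ is the pruned matrix\;
    \If{$\lambda>\rho$}{
      \emph{Row step.} Form $Z$ from a new batch. Prune the rows of $ZG$ at threshold $\lambda/2$, updating $R$. Set $F\gets\Phi(A)$, where $A$ is the pruned matrix\;
    }
  }
  \emph{Update.} Form $Z$ from a new batch. Set $X\gets Z-(I-F)Z(I-G)$ and $\delta\gets\delta/2$\;
}
\Return{$R$, $J$ and $X$}\;
\end{algorithm}

There are at most $L$ phases. Each uses $2\log_2(1/\rho)+3\le3L$ batches by \eqref{eq:rho}, so the batches suffice. By construction, a filter used at level $\lambda$ has the diagonal bound required in Lemma~\ref{lem:stable}, where the update has level $\lambda=\rho$. When a step uses only one filter, we take the other to be zero in that lemma.

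In the next four lemmas, we fix a phase that starts in a $\delta$-good state and assume the conclusions of Lemma~\ref{lem:stable}. Since $\zeta/\tau=C_1c/\sqrt L$, we can take $c$ small enough that
\begin{equation}\label{eq:zeta}
\zeta^2/\tau^2\le1/(8L),\qquad\text{and in particular}\qquad\zeta\le\tau/2\le\sigma.
\end{equation}

The first lemma says that the filters nearly preserve the data, including the fake columns.

\begin{lemma}[Accuracy of the Filters]\label{lem:filters}
In every row step and in the update, $\norm{Z(I-G)}\le\sigma$. In the update, also $\norm{(I-F)Z}\le\sigma$.
\end{lemma}

\begin{proof}
Number the column and row steps of the phase $s=1,2,\dots$. We claim that $\norm{\Zb(I-G)}\le s\tau$ after column step $s$, and $\norm{(I-F)\Zb}\le s\tau$ after row step $s$. The second bound holds for $s=0$, when $F=I$.

In column step $s$, the inductive hypothesis and Lemma~\ref{lem:stable}(a) give $\norm{\Zb-FZ}\le(s-1)\tau+\zeta$. This bound survives the deletion of columns. The pruned matrix $A$ has $\norm{A(I-G)}\le\tau/2$ by Lemma~\ref{lem:ridge}. Hence
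\[
\norm{\Zb(I-G)}\le(s-1)\tau+\zeta+\tau/2\le s\tau.
\]
Row steps are the same after transposition. The bound for the last $F$ survives the last column step. There are fewer than $3L$ steps, and replacing $\Zb$ by $Z$ adds at most $\zeta\le\tau$.
\end{proof}

\begin{lemma}[Honest Users Are Kept]\label{lem:honest}
No column step deletes an honest column.
\end{lemma}

\begin{proof}
Suppose all honest columns are still present, and fix $j\in H$. Let $y=\Pi e_j$, extended by zeros to the fake columns. By \eqref{eq:Pi}, $\norm y^2\le\kappa$ and $FZ(e_j-y)=FE(e_j-y)$. By Lemma~\ref{lem:stable}(a,b), this vector has norm at most $2\zeta\sqrt{\kappa\lambda/\rho}$. Lemma~\ref{lem:ridge} and \eqref{eq:zeta} now bound the score of $j$ by $\kappa+\kappa\lambda/\rho\le2\kappa\lambda/\rho$, whichever fake columns remain.
\end{proof}

The next lemma is the core of the analysis. It shows that the surviving fake columns add only a few directions to the column space of $M$, and that little is left outside the enlarged space.

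\begin{lemma}[Influence of Fake Users]\label{lem:influence}
Consider the start of a row step or of the update, at level $\lambda$. There are an orthogonal projector $Q$ with $QM_R=M_R$ and numbers $v_i\ge0$ such that, for all $i\in R$ and $D\subseteq R$,
\[
Q_{ii}\le v_i^2,\qquad\norm{e_i^\top(I-Q)ZG}\le\zeta\sqrt\lambda+\sigma v_i,\qquad\sum_{i\in D}v_i^2\le111\,\frac\lambda\rho\,\beta(\Rb\cup D).
\]
\end{lemma}

\begin{proof}
Let $b=\tr G_{B,B}\le2t\kappa\lambda/\rho$. Let $T$ project onto the eigenvectors of $G_{B,B}$ with eigenvalue greater than $1/2$, so $T$ has rank at most $2b$. Let $Q$ project onto the sum of the column spaces of $M_R$ and $Z_BT$. Then $Q$ is the projector $P$ of Lemma~\ref{lem:lev} plus a projector of rank at most $2b$. Hence
\begin{equation}\label{eq:Q}
\sum_{i\in D}Q_{ii}\le\Lambda(\Rb\cup D)+2b.
\end{equation}

The fake columns of $Z(I-G)$ form the matrix $Z_B(I-G_{B,B})-Z_HG_{H,B}$, which has norm at most $\sigma$ by Lemma~\ref{lem:filters}. Also $(I-Q)Z_H=(I-Q)E$ has norm at most $\zeta\le\sigma$. Therefore
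\[
\norm{(I-Q)Z_B(I-G_{B,B})}\le2\sigma.
\]
The matrix $(I-Q)Z_B$ vanishes on the range of $T$. On the orthogonal complement of that range, $I-G_{B,B}$ has an inverse of norm at most $2$. So $\norm{(I-Q)Z_B}\le4\sigma$. Since $\norm{G_{B,J}}_F^2\le b$, the matrix $V=(I-Q)Z_BG_{B,J}$ satisfies
\begin{equation}\label{eq:V}
\norm V_F^2\le16\sigma^2b.
\end{equation}

Now write
\[
(I-Q)ZG=EG_{H,J}-QEG_{H,J}+V,\qquad v_i=u_i\sqrt{\lambda/\rho}+\sqrt{Q_{ii}}+\norm{e_i^\top V}/\sigma.
\]
Row $i$ of the first term is bounded by Lemma~\ref{lem:stable}(c), and row $i$ of the second has norm at most $\zeta\sqrt{Q_{ii}}$. This proves the first two claims. Finally, goodness, \eqref{eq:Q} and \eqref{eq:V} give
\[
\sum_{i\in D}v_i^2\le3\Bigl(\frac\lambda\rho\,\beta(\Rb\cup D)+\Lambda(\Rb\cup D)+18b\Bigr)\le111\,\frac\lambda\rho\,\beta(\Rb\cup D).\qedhere
\]
\end{proof}

\begin{lemma}[Few Items Are Withheld]\label{lem:rows}
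The set $D$ deleted in a row step satisfies $|D|\le CL^3\beta(\Rb\cup D)/\rho$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:ridge} with $y=Qe_i$. By Lemma~\ref{lem:influence}, \eqref{eq:zeta} and $\sigma=3L\tau$,
\[
\Phi(ZG)_{ii}\le v_i^2+\frac{2\zeta^2\lambda+2\sigma^2v_i^2}{\tau^2}\le\frac\lambda{4L}+19L^2v_i^2.
\]
The entries of $Z-X$ are at most $\theta/q\le\delta$ in absolute value, so goodness gives $\norm{ZG}\le4\delta_0\sqrt{mN}$. Also $\tau\ge\eta\delta\ge\eps\delta_0$. The logarithmic factor in Lemma~\ref{lem:prune} is thus at most $1+\ln(1+16mN/\eps^2)\le L$, and we obtain
\[
\frac\lambda2|D|\le\frac\lambda4|D|+CL^3\,\frac\lambda\rho\,\beta(\Rb\cup D).
\]
Rearranging proves the lemma.
\end{proof}

\begin{lemma}[Iterative Refinement]\label{lem:refine}
The state after the update is $(\delta/2)$-good.
\end{lemma}

\begin{proof}
We have $H\subseteq J$ by Lemmas~\ref{lem:stable} and~\ref{lem:honest}. In the update, $F_{ii}\le\rho$ and $G_{jj}\le2\kappa$. Let $X'$ be the new guess.

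For the columns, write $X'=FZ+(I-F)ZG$. By \eqref{eq:Pi}, for $j\in H$,
\[
(X'_H-M_R)e_j=FEe_j-(I-F)M_R\Pi e_j+(I-F)ZGe_j.
\]
Lemma~\ref{lem:filters} gives $\norm{(I-F)M_R}\le\sigma+\norm E\le2\sigma$. The three terms therefore have norms at most $\zeta\sqrt\kappa$, $2\sigma\sqrt\kappa$ and $\sigma\sqrt{2\kappa}$. Their sum is at most $15c\delta\sqrt\kappa$, which proves (i) for small $c$.

For the rows, write $X'=ZG+FZ(I-G)$. Each row of the second term has norm at most $\sigma\sqrt\rho$. Let
\[
U=(ZG)_H-M_R=E-(Z(I-G))_H,
\]
so that $\norm U\le2\sigma$. Take $Q$ and $v_i$ from Lemma~\ref{lem:influence} with $\lambda=\rho$. Row $i$ of $QU$ has norm at most $2\sigma v_i$. Moreover $(I-Q)U=((I-Q)ZG)_H$, whose row $i$ has norm at most $\zeta\sqrt\rho+\sigma v_i$. Altogether, for small $c$,
\[
\norm{e_i^\top(X'_H-M_R)}\le2\sigma\sqrt\rho+3\sigma v_i\le\frac\delta2\bigl(\sqrt\rho+18c\,v_i\bigr).
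\]
So (ii) holds with $u_i'=18c\,v_i$, provided that $111(18c)^2\le1$.

Finally, $\norm{X'-X}\le\norm{Z-X}+\sigma\le2\delta\sqrt{mN}$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $c$ small enough for the lemmas above. Since $\rho=\Theta(p/L^6)$, condition \eqref{eq:rho} holds when $C_0$ is large.

The initial state is $\delta_0$-good with all $u_i=0$. Indeed, the columns of $M$ have norm at most $\sqrt m\le\delta_0\sqrt\kappa$, and its rows have norm at most $\sqrt n\le\delta_0\sqrt\rho$. By Lemmas~\ref{lem:stable} and~\ref{lem:refine} and induction, the stability conclusions hold in every phase and the final state is good, except with probability $CL^2(m+N)^2e^{-L}$. This is at most $1/(mN)$, because the hypothesis on $p$ forces $m,n\ge C_0$.

At termination, $\delta<\eps\sqrt{mn}/\eta$. By Definition~\ref{def:good}(i), each honest column then has error at most $\eps\sqrt{mn\kappa}/\eta=O(L^{3/2}\eps\sqrt{mn\kappa})$.

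Rows are deleted in at most $3L^2$ trimming and row steps. Let $\Rb$ be the final withheld set. Since $\beta$ is monotone, Lemmas~\ref{lem:stable} and~\ref{lem:rows} show that each step deletes at most $CL^3\beta(\Rb)/\rho$ rows. Hence
\[
|\Rb|\le CL^5\beta(\Rb)/\rho=O\bigl(L^{11}\beta(\Rb)/p\bigr).
\]

For the running time, there are $O(L^2)$ steps and at most $m+N$ deletions. Each needs a constant number of products and inverses of matrices of dimension at most $m+N$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Call an output $(R,X)$ \emph{correct} if $|X_{ij}-M_{ij}|<1$ for all $i\in R$ and $j\in H$. On noiseless inputs, Corollary~\ref{cor:main} with $\eps=1/\poly(mN)$ gives a correct output. The next theorem shows that its number of withheld rows is optimal up to a factor of $O(\log^{11}(mN))$.

\begin{theorem}\label{thm:lower}
Let $\mu\ge2$, $1\le r\le m$, $p\le1/2$ and $n\ge4\mu r\ln(100r)$. Suppose that
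\[
g=\min\Bigl\{m,\Bigl\lfloor\frac{\mu rt}{200np}\Bigr\rfloor\Bigr\}\ge2.
\]
Consider an algorithm that is correct with probability at least $0.99$ on every noiseless instance with $t$ fake columns in which $M\in\{0,\pm1\}^{m\times n}$ is $\mu$-incoherent of rank $r$. On some such instance, it withholds at least $g/2$ rows with probability at least $0.8$.
\end{theorem}

\begin{proof}
We construct one distribution of inputs that has $g$ different explanations, which we call worlds.

Partition $[m]$ into $r$ blocks, each of size at least $m/(2r)$, and let $a(i)$ be the block containing $i$. Let $z_a$ be the indicator vector of block $a$, and let $z_0=0$. In \emph{world} $h\in[g]$, entry $h$ of $z_{a(h)}$ is changed to $-1$.

Let $\nu_h$ be the law of the following labeled column. Its label equals each $a\in[r]$ with probability $\pi=2/(\mu r)$, and is $0$ otherwise. Each entry of the corresponding vector in world $h$ is then revealed with probability $p$. Put $\nu(y)=\max_h\nu_h(y)$, and say that $y$ \emph{fits} $h$ if $\nu_h(y)>0$. In that case $\nu_h(y)=\nu(y)$, since the probability depends only on the label and the revealed positions.

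The columns that show no $-1$ have $\nu$-mass at most $1$. Those that show $-1$ in row $h$ have mass $\pi p$. So $\nu$ has total mass $1+\omega$, where
\[
0\le\omega\le g\pi p\le t/(100n).
\]
Draw an infinite i.i.d.\ sequence from $\nu/(1+\omega)$, and give its first $N$ columns to the algorithm. Each column fits $h$ with probability $1/(1+\omega)$, and has law $\nu_h$ given that it does. Let $H_h$ consist of the first $n$ columns that fit $h$.

Call world $h$ \emph{valid} if $H_h\subseteq[N]$ and each label in $[r]$ occurs at least $n/(\mu r)$ times in $H_h$. The expected number of columns skipped while forming $H_h$ is $n\omega\le t/100$. So the first condition fails with probability at most $0.01$, by Markov's inequality. By the Chernoff bound, the second fails with probability at most $re^{-n/(4\mu r)}\le0.01$.

In a valid world, the matrix underlying $H_h$ consists of $r$ rank-one blocks on disjoint rows and columns. Its row leverage scores are at most $2r/m$, and its column leverage scores are at most $\mu r/n$. Condition on the set $H_h$, its labels, and all other columns. This determines validity, and the entries of $H_h$ are still revealed independently with probability $p$. A valid world is therefore an admissible instance with honest set $H_h$. It follows that, for each $h$, with probability at least $0.97$ world $h$ is valid and the output is correct for it.

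Fix $h$ and any $h'\ne h$. A \emph{witness} is a column with label $a(h)$ that shows no $-1$ and reveals neither row $h$ nor row $h'$. A witness fits both worlds. Under each of $\nu_h$ and $\nu_{h'}$, a column is a witness with probability $\pi(1-p)^2\ge\pi/4$. So, except with probability $2e^{-n\pi/4}\le0.02$, both $H_h$ and $H_{h'}$ contain a witness. In that case both contain the first witness in the sequence.

The true entry of this column in row $h$ is $-1$ in world $h$ and $+1$ in world $h'$. An output that is correct for both worlds must withhold row $h$. Thus $\Pr[h\in R]\le0.08$ for every $h\in[g]$. By Markov's inequality, at least $g/2$ rows are withheld with probability at least $0.84$. With probability at least $0.82$, this happens and world $1$ is valid. Averaging over the instances of world $1$ completes the proof.
\end{proof}

In world $h$, a fake column can show a false $+1$ in row $h$ and a false $-1$ in one other row. All of its other ratings are truthful.

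\paragraph{The Independence Assumption Is Needed.}
Chen et al.~\cite{CXCS16} conjecture that, in their range of $t$, the fake columns may be allowed to depend on the honest sampling pattern. We do not address that conjecture, but its analogue for Theorem~\ref{thm:informal} fails.

Let $z\in\{\pm1\}^m$ be uniform. Let $b$ honest columns equal $z$ and the others be zero, so that $r=1$ and $\mu=n/b$. Choose a victim among the $b$ columns, and let $S$ be its revealed set. The adversary defines $z'$ to equal $z$ on $S$ and $-z$ elsewhere. It adds $t=b-1$ copies of $z'$ sampled at rate $p$, and places the two groups of $b-1$ columns in random order.

The triples $(z,z',S)$ and $(z',z,S)$ have the same law. Given the data, each unrevealed entry of the victim is therefore a uniform sign. An algorithm that keeps any row outside $S$ errs with conditional probability at least $1/2$. So it must withhold about $(1-p)m$ rows, whereas $\widetilde O(1/p)$ suffice for these parameters under Definition~\ref{def:model}.

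\appendix

\section{Proofs of the Lemmas on Leverage Scores}\label{app:ridge}

\begin{proof}[Proof of Lemma~\ref{lem:lev}]
We have $\ell_i=\min\{\norm y^2:y^\top M=e_i^\top M\}$. For $i\in R$, the number $P_{ii}$ is the same minimum taken over vectors supported on $R$. So $P_{ii}\ge\ell_i$. Since $\tr P\le r$,
\[
\sum_{i\in D}P_{ii}\le r-\sum_{i\in R\setminus D}\ell_i=\Lambda(\Rb\cup D).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
A singular value $s$ of $A$ gives the eigenvalue $s^2/(s^2+\tau^2)$ of $\Phi(A)$ and the singular value $s\tau^2/(s^2+\tau^2)\le\tau/2$ of $(I-\Phi(A))A$. For the last claim, let $K=AA^\top/\tau^2$. The convex function $\norm y^2+(e_i-y)^\top K(e_i-y)$ is minimized at $y=K(I+K)^{-1}e_i$. Its value there is $e_i^\top K(I+K)^{-1}e_i=\Phi(A)_{ii}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
We may assume $A\ne0$. Consider the potential $\ln\det(I+A^\top A/\tau^2)$. Since $\Phi(A)=A(A^\top A+\tau^2I)^{-1}A^\top$, the matrix determinant lemma shows that deleting a set $D$ of rows lowers the potential by exactly $-\ln\det(I-\Phi(A)_{D,D})$. In particular, deleting one row whose current score is $x>\vartheta$ lowers it by $-\ln(1-x)>\vartheta$. Summing over the deletions gives
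\[
\vartheta|D|\le-\ln\det(I-\Phi(A)_{D,D}).
\]
Let $s=\norm A^2/\tau^2$. The eigenvalues of $\Phi(A)_{D,D}$ lie in $[0,s/(1+s)]$. On this interval, convexity gives
\[
-\ln(1-x)\le x\cdot\frac{1+s}s\ln(1+s)\le x\bigl(1+\ln(1+s)\bigr).
\]
Summing over the eigenvalues proves the lemma.
\end{proof}

\end{document}
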